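\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,algorithm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MW}{\mathcal{W}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\Probe}{\textsc{Probe}}
\newcommand{\Repair}{\textsc{Repair}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Low Bellman Rank with Arbitrary Action Spaces and No Bellman Completeness: $\sqrt n$-Regret and Exponential Lower Bounds}
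\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Markov decision processes (MDPs) with low (V-type) Bellman rank and arbitrary action spaces, where the function class contains $Q^*$ but need not be Bellman complete. Jiang et al.\ \cite{jiang} asked whether their dependence on the number of actions can be removed, for instance through the eluder dimension. We show that the eluder dimension does not suffice: $2^{\Omega(H)}$ trajectories can be necessary with horizon $H$, $O(H)$ states per layer and eluder dimension $\widetilde O(H)$. We then show that the eluder dimension of the \emph{convex hull}, taken separately at each state, does suffice if average value errors also have low rank. This condition holds in every MDP with low-rank transitions, and a second exponential lower bound shows that it cannot be dropped. Our algorithm builds on the recursive contextual bandit elimination of Dong et al.\ \cite{dong}. It has $\sqrt n$-regret when $Q^*$ is linear in action features and arbitrary in the state, and it attains the optimal exponent when $Q^*$ is H\"older in the action. To our knowledge, earlier guarantees for these settings required completeness or a model class.
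\end{abstract}

\section{Introduction}

Let $\mathcal M=(\MX,\MA,H,p,r)$ be an episodic MDP with layered state space $\MX=\MX_1\cup\dots\cup\MX_H$, where $\MX_1=\{x_1\}$. The action space $\MA$ is arbitrary and may be continuous. Rewards are nonnegative and sum to at most $1$ on every trajectory. A policy is a Markov, possibly randomized, rule for choosing actions. We write $R(\pi)$ for its expected total reward and $\Delta(\pi)=R(\pi^*)-R(\pi)$ for its suboptimality. A learner that does not know $p$ or $r$ runs policies $\pi^{(1)},\dots,\pi^{(n)}$ for one trajectory each. Its \emph{regret} is $\sum_i\Delta(\pi^{(i)})$.

\subsection{Function approximation}

The learner is given a finite class $\MF$ of functions $f:\MX\times\MA\to[0,1]$. Each $f$ comes with a measurable deterministic greedy policy $\pi_f$. We put $V_f(x)=f(x,\pi_f(x))$ and $V_f(x_{H+1})=0$.

\begin{assumption}[Realizability]\label{as:real}
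The optimal action-value function $Q^*$ equals some $f^*\in\MF$.
\end{assumption}

We write $V^*=V_{f^*}$. The class is \emph{complete} if, for every $g\in\MF$ and $h$, the backup $(x,a)\mapsto\E[r_h+V_g(x_{h+1})\mid x_h=x,a_h=a]$ agrees on layer $h$ with a member of $\MF$. Completeness constrains the backups of wrong hypotheses, and enlarging $\MF$ can destroy it. Our aim is to do without it.

\subsection{Bellman rank and value rank}

Let $\pi\circ_hf$ be the policy that follows $\pi$ before layer $h$ and $\pi_f$ from layer $h$ on. Define
\begin{gather*}
z_h(g)=g(x_h,a_h)-r_h-V_g(x_{h+1})\in[-2,1],\\
\ME(f,\pi,h)=\E_{\pi\circ_hf}[z_h(f)],\qquad \MW(f,\pi,h)=\E_\pi[V_f(x_h)-V^*(x_h)].
\end{gather*}
For fixed $h$, we regard the average Bellman error $\ME$ and the average value error $\MW$ as matrices. Their rows are indexed by all policies and their columns by $\MF$.

\begin{assumption}[Bellman rank]\label{as:br}
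For every $h$, the matrix $\ME(\cdot,\cdot,h)$ has rank at most $M$.
\end{assumption}

\begin{assumption}[Value rank]\label{as:vr}
For every $h$, the matrix $\MW(\cdot,\cdot,h)$ has rank at most $M$.
\end{assumption}

The first is the condition of \cite{jiang}, imposed over all roll-in policies. The second is of the same kind: $\MW(f,\pi,h)$ is the average Bellman error of the policy--value pair that acts as $\pi^*$, predicts $V_f$ at layer $h$, and predicts $V^*$ afterwards.

Suppose the transitions have rank $M$, as in block MDPs with $M$ latent states. Then the laws of $x_h$ under all policies lie in an $M$-dimensional space. Both assumptions therefore hold for every $\MF$ and all rewards, and the learner needs no knowledge of the transition features.

\subsection{From finite to arbitrary action spaces}

For finite $\MA$, low Bellman rank gives sample complexity \cite{jiang} and $\sqrt n$-regret bounds \cite{dong} that are polynomial in $|\MA|$. In their concluding discussion, Jiang et al.\ \cite{jiang} ask for an extension to large or continuous action spaces, and they suggest the eluder dimension as a tool. Agarwal and Zhang \cite{az} obtained an extension for complete classes with linearly embeddable Bellman errors. They remark that infinite action sets seem challenging without completeness.

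\begin{definition}[Eluder dimension \cite{rvr}]
A sequence $a_1,\dots,a_t$ is \emph{$\phi$-eluding} for a class $\MC$ if for each $j$ some $q\in\MC-\MC$ has $\sum_{i<j}q(a_i)^2\le\phi^2$ and $|q(a_j)|>\phi$. The dimension $\dim_E(\MC,\phi)$ is the greatest length of a sequence that is $\phi'$-eluding for some $\phi'\ge\phi$.
\end{definition}

Our first result answers the question negatively in its literal form, for two separate reasons.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $H\ge2$ and each of (a) and (b) below, there are a class $\MF$ with $\ln|\MF|=O(H)$ and a family of MDPs that satisfy Assumptions \ref{as:real} and \ref{as:br} with $M=O(H)$ and have the stated property. For every algorithm and every $n\le2^H/132$, the expected regret is at least $n/44$ on some member of the family.
\begin{enumerate}[(a)]
\item The transitions are known and each layer has $O(H)$ states, so Assumption \ref{as:vr} holds. Moreover $\dim_E(\MF,\phi)=O(H\ln(H/\phi))$ for $\phi\le1$, even over the whole domain $\MX\times\MA$.
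\item At every state $x$, the functions $f(x,\cdot)$, $f\in\MF$, span a space of dimension $O(H)$.
\end{enumerate}
\end{theorem}

Our second result shows that learning is possible once these two obstacles are removed.

\begin{definition}[Convex action dimension]
Let $\MC_x$ be the convex hull of $\{f(x,\cdot):f\in\MF\}$ together with the constant functions $0$ and $1$ on $\MA$. Put $d(\phi)=\sup_x\dim_E(\MC_x,\phi)$.
\end{definition}

This quantity is computed one state at a time. It places no restriction on how the functions vary with the state, and it does not involve the dynamics.

\begin{theorem}[Upper bound; see Theorem \ref{thm:main}]\label{thm:informal}
Under Assumptions \ref{as:real}--\ref{as:vr}, for every $\epsilon\in[1/n,1]$ there is an algorithm whose regret is, with probability at least $1-\delta$,
\[
\widetilde O\big(M^3H^2\,d(\phi)\ln(|\MF|/\delta)/\epsilon+Hn\epsilon\big),\qquad\text{where }\phi=\epsilon/\widetilde O(M).
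\]
\end{theorem}

\begin{corollary}\label{cor:ex}
Under Assumptions \ref{as:real}--\ref{as:vr}, the following bounds hold with probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item If at each state the functions $f(x,\cdot)$ span a space of dimension at most $d_0$, the regret is
\[
\widetilde O\Big(\sqrt{M^3H^3d_0\,n\ln(|\MF|/\delta)}\Big).
\]
\item If $\MA=[0,1]^m$ and all $f(x,\cdot)$ lie in a fixed $\beta$-H\"older ball, then for fixed $\beta$ and $m$ the regret is
\[
\widetilde O\Big(\mathrm{poly}(M,H)\,n^{\frac{\beta+m}{2\beta+m}}\ln^{\frac{\beta}{2\beta+m}}(|\MF|/\delta)\Big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[examples]
Part (a) covers value functions that are quadratic in a continuous action with arbitrary state-dependent coefficients \cite{gu}. It also covers sums of per-agent terms, and the slate model with low-rank dynamics that motivates \cite{az}. In each case the transition features may depend on the action in an arbitrary, even discontinuous, way.
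\end{remark}

\begin{remark}[optimality]
In part (a), the dependence on $n$, $d_0$ and $\ln|\MF|$ is optimal up to logarithms already for contextual bandits \cite{predictable}. The exponent of $n$ in part (b) is optimal already for $H=1$ \cite{smooth}. We do not claim optimal powers of $M$ and $H$. By Theorem \ref{thm:lower}, neither the convex hull nor Assumption \ref{as:vr} can be deleted from Theorem \ref{thm:informal}.
\end{remark}

\subsection{Notations}

We write $\widehat\E$ for the average over the batch of trajectories just collected. The symbols $O$ and $\lesssim$ hide universal constants. The symbol $\widetilde O$ also hides polylogarithmic factors in $M,H,d_0,n$ and $1/\delta$, but never in $|\MF|$. We take $\delta\le1/2$.

\section{Technical overview}

\subsection{An overview of the \textsf{AVE} algorithm}

\textsf{OLIVE} \cite{jiang} runs an optimistic hypothesis and finds a layer where its Bellman error is large. It then takes uniform actions at that layer, which lets it test all hypotheses at once. The \textsf{AVE} algorithm of Dong et al.\ \cite{dong} treats this step as a contextual bandit. It discards hypotheses that predict a poor return, and hands control to a low-variance mixture of the survivors. It estimates errors only to the scale of the error it has found. If the mixture performs much worse than predicted, some member has a larger Bellman error, and \textsf{AVE} recurses on that member.

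We start from the observation that exploring with the survivors' own actions makes sense in any action space. What still ties \textsf{AVE} to finite $\MA$ is its importance weighting, together with the small uniform component that keeps the weights bounded.

\subsection{Key technical challenges and high-level ideas}

\begin{enumerate}
\item[(C1)] Different hypotheses may never choose the same action, so importance weights do not exist.
\item[(C2)] Without completeness, the Bellman residual of a wrong hypothesis has no known structure in the action. It cannot be extrapolated from the explored actions to a new one.
\end{enumerate}

For (C1), we represent $\pi_f(x)$ by a signed combination of the explored actions that approximately reproduces every function in $\MC_x$. We call this a \emph{virtual action}. Convexity and the minimax theorem give small weights. The Bellman error under a virtual action can be estimated for all hypotheses at once, and it vanishes for $f^*$.

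Because of (C2), a hypothesis may have no virtual error and a large real error. However, the residual of $g$ splits as
\begin{equation}\label{eq:split}
e_g(x,a):=\E[z_h(g)\mid x,a]=(g-f^*)(x,a)-\mu_g(x,a),
\end{equation}
where $\mu_g(x,a)=\E[(V_g-V^*)(x_{h+1})\mid x,a]$. Virtual actions reproduce the first term. As a function of $g$, the gap between real and virtual errors is therefore close to the row space of $\MW$, which has dimension at most $M$.

We exploit this by replaying each newly refuted hypothesis after the earlier roll-ins. If its real errors there are small, the current roll-in is a new direction for $\ME$. If one of them is large, the replay exposes a new direction for $\MW$. Each outcome can occur only $\widetilde O(M)$ times per layer and scale. A recursion in the manner of \textsf{AVE} controls the regret of all these experiments.

\section{Related work}

The closest work is by Agarwal and Zhang \cite{az}. They assume completeness and a linear embedding of the Bellman residuals at each state. Their sample complexity scales as $\epsilon^{-4}$ for an unknown embedding and as $\epsilon^{-2}$ for a known one. These are guarantees for an output policy, not bounds on online regret. They allow the Bellman factorization to depend on an initial context, which we do not. Bennett, Kallus and Oprescu \cite{bko} give PAC bounds for low-rank MDPs with continuous actions, using a realizable model class whose transitions are smooth in the action. Corollary \ref{cor:ex}(b) needs smoothness only of the value class.

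Q-type Bellman eluder dimension \cite{golf} and on-policy bilinear classes \cite{bilinear} allow infinite action spaces. They require low dimension jointly over states and actions, which can fail even for contextual bandits with finitely many actions \cite{az}. Linear $Q^*$ alone is exponentially hard \cite{weisz,wwk}. Our first lower bound borrows the geometrically shrinking signal of \cite{weisz}. Our second modifies the construction of \cite{wwk} so that its Bellman rank becomes small.

Several of our tools have precedents. Signed weights appear in slate evaluation \cite{slate} and in minimax linear estimation over convex classes \cite{donoho}. Sparse low-variance designs over policies come from \cite{dudik,monster}. Potential arguments applied separately at each context appear in \cite{xz}, and a similar leverage score appears in \cite{voql}. In place of the binary search in \textsf{AVE}, we use Levin's multiscale sampling strategy \cite{goldreich}.

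\section{The Convexified Action Value-function Elimination (\textsf{CAVE}) algorithm}

\paragraph{Parameters.}
After rounding up, assume that $\epsilon\in[1/n,1]$ is a power of two. The \emph{levels} are $1,\frac12,\frac14,\dots,\epsilon$, and $L$ is their number. Let $T=O(M\ln(2Mn))$ be the least positive integer with
\begin{equation}\label{eq:T}
(3/2)^T>(1+64Mn^3T^2)^M.
\end{equation}
Let $c$ be a large universal constant. Put $K=8H$, $\ell=\ln(30Hn/\delta)$ and $\iota=\ell+2\ln|\MF|$. At level $u$ we use
\[
\alpha_u=\frac u{\sqrt T},\qquad \phi_u=\frac u{48T},\qquad k_u=\Big\lceil\frac{2d(\phi_u)\ln(en)}{\phi_u}\Big\rceil,\qquad b_u=\Big\lceil\frac{c\iota}{\phi_u}\Big\rceil.
\]
We drop the subscript when $u$ is fixed. Note that $d$ is nonincreasing and $d(\phi_u)\ge1$.

\paragraph{Virtual actions.}
The class $\MB_x=\MC_x-\MC_x$ is convex, symmetric and bounded by $1$. It contains the constant $1$ and every $(g-f^*)(x,\cdot)$. For a list $S=(g_1,\dots,g_k)$ of hypotheses, define the \emph{leverage}
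\[
\lambda(x,f\mid S)=\min\Big\{1,\ \sup_{q\in\MB_x:\,|q(\pi_f(x))|>\phi}\ \frac{q(\pi_f(x))^2}{\sum_tq(\pi_{g_t}(x))^2}\Big\},
\]
where division by zero gives $\infty$. Extending $S$ cannot increase the leverage. The next lemma is proved in Appendix \ref{app:design}.

\begin{lemma}\label{lem:design}
For every $x$, $S$ and $f$, the following hold.
\begin{enumerate}[(a)]
\item $\sum_{t=1}^k\lambda(x,g_t\mid g_1,\dots,g_{t-1})\le1+2d(\phi)\ln k$.
\item There is $w^f(x)\in\mathbb R^k$ with $\|w^f(x)\|_2^2\le\lambda(x,f\mid S)$ such that, for all $q\in\MB_x$,
\[
\Big|q(\pi_f(x))-\sum_tw_t^f(x)\,q(\pi_{g_t}(x))\Big|\le\phi+\lambda(x,f\mid S).
\]
\end{enumerate}
\end{lemma}

The weights depend only on $\MF$, $S$, $f$, $x$ and $\phi$, so the learner can compute them.

\paragraph{The main algorithm.}
\textsf{CAVE} keeps a set $\MG$ of surviving hypotheses and a list $\MR_{h,u}$ of roll-ins for each layer $h$ and level $u$. The procedure \Probe{} may \emph{raise} a tuple. Raising ends that call to \Probe{} and abandons the call to \Repair{} in progress, if there is one. It then starts \Repair{} on the raised tuple. An abandoned call changes neither $\MG$ nor the lists. The algorithm halts after $n$ trajectories.

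\begin{algorithm}[ht]
\caption{\textsf{CAVE}}
Start with $\MG=\MF$ and all lists empty. Repeat:
\begin{enumerate}
\item Choose $f\in\arg\max_{g\in\MG}V_g(x_1)$ and call $\Probe(\pi_f,f,1,\epsilon)$.
\item If nothing is raised, run $\pi_f$ for all remaining trajectories. Otherwise run \Repair{} on the successively raised tuples until one call finishes.
\end{enumerate}
\end{algorithm}

\paragraph{The \Probe{} procedure.}
This procedure tries switching from $\pi$ to $f$ at layer $h$. It doubles its precision at each round, so a bad switch is stopped early.

\begin{algorithm}[ht]
\caption{$\Probe(\pi,f,h,s)$}
For each level $v\ge s$ in decreasing order (there is none if $s>1$):
\begin{enumerate}
\item Run $\pi\circ_hf$ for $\lceil c\ell/v^2\rceil$ trajectories.
\item If $|\widehat\E z_{h'}(f)|>3v/2$ for some $h'\ge h$, raise $(\pi\circ_hf,\,f,\,h',\,v)$.
\end{enumerate}
\end{algorithm}

\paragraph{The \Repair{} procedure.}
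Steps 1--3 build a design and verify that it is cheap to run. Step 4 eliminates by virtual errors, and Step 5 eliminates by real errors. If a candidate set ever becomes empty, the algorithm may act arbitrarily. This does not happen on the good event defined below.

\begin{algorithm}[ht]
\caption{$\Repair(\pi,f,h,u)$}
\begin{enumerate}
\item \emph{Filter.} Run $\pi$ for $kb$ trajectories. Let $\MG'=\{g\in\MG:\widehat\E[V_g(x_h)-\sum_{h'\ge h}r_{h'}]\ge-u\}$.
\item \emph{Design.} Using the same batch, choose $g_t\in\arg\max_{g\in\MG'}\widehat\E\,\lambda(x_h,g\mid g_1,\dots,g_{t-1})$ for $t=1,\dots,k$. Let $S=(g_1,\dots,g_k)$.
\item \emph{Screen.} For each level $s\ge4u$, draw $\lceil\ell s/u\rceil$ independent uniform indices $t\in[k]$, and call $\Probe(\pi,g_t,h,s)$ for each of them.
\item \emph{Virtual test.} For each $t$, run $\pi\circ_hg_t$ for $b$ trajectories, with average $\widehat\E_t$. Put
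\[
\widehat\ME^{\rm vi}(f',g)=\textstyle\sum_t\widehat\E_t\big[w_t^{f'}(x_h)\,z_h(g)\big].
\]
Mark every $g$ with $|\widehat\ME^{\rm vi}(f',g)|>\phi$ for some $f'\in\MG'$.
\item \emph{Replay} (skipped if $\MR_{h,u}$ is empty).
\begin{enumerate}[(i)]
\item For each $\pi'\in\MR_{h,u}$, call $\Probe(\pi',f,h,4u)$, and then run $\pi'\circ_hf$ for $\lceil c\ell/\alpha^2\rceil$ trajectories. Let $\pi^\circ$ be the $\pi'$ with the largest $|\widehat\E z_h(f)|$.
\item Run $\pi^\circ\circ_hf$ for $\lceil c\iota/\phi^2\rceil$ new trajectories. Mark every $g$ with $|\widehat\E z_h(g)|>\phi$.
\end{enumerate}
\item \emph{Finish.} Replace $\MG$ by the unmarked members of $\MG'$, and append $\pi$ to $\MR_{h,u}$.
\end{enumerate}
\end{algorithm}

\section{The analysis}

For a call $\Repair(\pi,f,h,u)$ with design $S$, define the real and virtual errors
\[
\ME^{\rm re}(f',g)=\E_\pi\,e_g(x_h,\pi_{f'}(x_h)),\qquad
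\ME^{\rm vi}(f',g)=\E_\pi\sum_tw^{f'}_t(x_h)\,e_g(x_h,\pi_{g_t}(x_h)).
\]
In particular, $\ME^{\rm re}(f',f')=\ME(f',\pi,h)$. Let $\MZ$ be the event that the following statements hold whenever the corresponding samples have been collected.
\begin{enumerate}[(Z1)]
\item Every average in \Probe{} at level $v$ is within $v/2$ of its mean.
\item The averages defining $\MG'$ in Step 1 are within $u$ of their means.
\item In Step 1, $\E_\pi\lambda(x_h,f'\mid S')\le2\widehat\E\lambda(x_h,f'\mid S')+\phi$ for all $f'\in\MF$ and $S'\in\MF^k$.
\item In Step 3 at level $s$, if more than a $u/s$ fraction of the indices $t$ have $\Delta(\pi\circ_hg_t)>Ks$, then one such index is drawn.
\item In Step 4, $|\widehat\ME^{\rm vi}(f',g)-\ME^{\rm vi}(f',g)|\le\phi$ for all $f',g\in\MF$ with $\E_\pi\lambda(x_h,f'\mid S)\le3\phi$.
\item The averages that select $\pi^\circ$ in Step 5(i) are within $\alpha/4$ of their means.
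\item The averages in Step 5(ii) are within $\phi$ of their means for all $g\in\MF$.
\end{enumerate}
Appendix \ref{app:conc} shows that $\Pr[\MZ]\ge1-\delta$. The rest of this section takes place on $\MZ$.

\subsection{Analysis for sub-procedures}

The \emph{promised value} of switching to $f$ is $U(\pi,f,h)=\E_\pi[\sum_{h'<h}r_{h'}+V_f(x_h)]$. Telescoping gives
\begin{equation}\label{eq:tele}
R(\pi\circ_hf)=U(\pi,f,h)-\sum_{h'\ge h}\ME(f,\pi\circ_hf,h').
\end{equation}
We use three conditions.
\begin{itemize}
\item A call $\Probe(\pi,f,h,s)$ is \emph{admissible} if $f\in\MG$ and $U(\pi,f,h)\ge R(\pi^*)-Ks/2$.
\item A tuple $(\pi,f,h,u)$ is a \emph{witness of level $u$} if $f\in\MG$, $\Delta(\pi)\le Ku$ and $|\ME(f,\pi,h)|>u$.
\item The \emph{invariant} states that $f^*\in\MG$, and that $U(\pi',g,h)\ge R(\pi^*)-2Ku$ for all $h$, $u$, $\pi'\in\MR_{h,u}$ and $g\in\MG$.
\end{itemize}

\begin{lemma}[Main lemma for \Probe]\label{lem:probe}
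An admissible call $\Probe(\pi,f,h,s)$ has regret $O(K\ell/s)$. Any tuple it raises is a witness of level at least $s$. If it ends without raising, then $\Delta(\pi\circ_hf)\le Ks$.
\end{lemma}

\begin{proof}
The case $s>1$ is trivial. Suppose the call reaches level $v$. Then $|\ME(f,\pi\circ_hf,h')|\le4v$ for all $h'\ge h$. For $v=1$ this holds by boundedness. For $v<1$ it follows from (Z1), because level $2v$ raised nothing. By \eqref{eq:tele},
\[
\Delta(\pi\circ_hf)\le Ks/2+4Hv\le Kv.
\]
The regret is thus at most $\sum_{v\ge s}Kv\lceil c\ell/v^2\rceil\lesssim K\ell/s$, and taking $v=s$ gives the last claim. A tuple raised at level $v$ has error greater than $3v/2-v/2=v$, so it is a witness.
\end{proof}

\begin{lemma}[Main lemma for \Repair]\label{lem:repair}
Suppose \Repair{} starts on a witness $(\pi,f,h,u)$ while the invariant holds.
\begin{enumerate}[(a)]
\item After Step 2, $\E_\pi\lambda(x_h,f'\mid S)\le3\phi$ for every $f'\in\MG'$.
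\item Any tuple raised during the call is a witness of level at least $4u$.
\item If the call finishes, the invariant still holds.
\item If $|\MR_{h,u}|\le2T$, the regret of the call is $O(KLT^2d(\phi_u)\,\iota\ell/u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity averaged in Step 1 has mean $U(\pi,g,h)-R(\pi)$, which is nonnegative for $g=f^*$. By (Z2), we have $f^*\in\MG'$ and
\begin{equation}\label{eq:promise}
U(\pi,g,h)\ge R(\pi)-2u\ge R(\pi^*)-2Ku\qquad\text{for all }g\in\MG'.
\end{equation}

(a) Step 1 was completed, so $k\le n$. Monotonicity of the leverage, the greedy choice of $g_t$ and Lemma \ref{lem:design}(a) give
\[
\widehat\E\lambda(x_h,f'\mid S)\le\frac1k\sum_t\widehat\E\lambda(x_h,g_t\mid g_1,\dots,g_{t-1})\le\frac{2d(\phi)\ln(en)}k\le\phi.
\]
Now apply (Z3).

(b) Every probe in the call has $s\ge4u$. The probes in Step 3 are admissible by \eqref{eq:promise}, and those in Step 5 are admissible by the invariant. Lemma \ref{lem:probe} gives the claim.

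(c) Since $e_{f^*}\equiv0$, part (a), (Z5) and (Z7) show that $f^*$ is never marked. Inequality \eqref{eq:promise} is the invariant for the appended roll-in. For older roll-ins it persists because $\MG$ only shrinks.

(d) Step 1 costs at most $Ku\cdot kb$. By Lemma \ref{lem:probe}, Step 3 costs $\sum_s\lceil\ell s/u\rceil\,O(K\ell/s)\lesssim KL\ell^2/u$.

Suppose Step 4 is reached. By (Z4) and Lemma \ref{lem:probe}, for each level $s\ge4u$, at most a $u/s$ fraction of the indices have $\Delta_t:=\Delta(\pi\circ_hg_t)>Ks$. Since $\Delta_t\le1$,
\[
\Delta_t\le4Ku+\sum_{\text{levels }s\ge4u}2Ks\,\mathbb I[\Delta_t>Ks].
\]
Hence $\frac1k\sum_t\Delta_t\le(4+2L)Ku$, and Step 4 costs $O(KLu\cdot kb)$.

In Step 5, every policy run outside a probe has already passed a probe with $s=4u$, so it is $4Ku$-optimal. This step therefore costs
\[
O\big(T(K\ell/u+Ku\,\ell/\alpha^2)+Ku\,\iota/\phi^2\big)=O(KT^2\iota/u).
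\]
The claim follows because $kb\lesssim d(\phi)\,\ell\iota T^2/u^2$ and $\ell\le\iota$.
\end{proof}

\subsection{Regret analysis}

\paragraph{Verifying the conditions.}
The invariant holds initially. While it holds, the probe in the main loop is admissible, because $U(\pi_f,f,1)=V_f(x_1)\ge V^*(x_1)$. By induction with Lemmas \ref{lem:probe} and \ref{lem:repair}(b,c), the invariant always holds and every call to \Repair{} starts on a witness.

\paragraph{Bounding the number of calls.}
The rank assumptions enter only through the following lemma, which we prove in Section \ref{sec:count}.

\begin{lemma}\label{lem:count}
For each layer $h$ and level $u$, fewer than $2T$ calls to \Repair{} finish.
\end{lemma}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:real} and \ref{as:br} hold, and that either Assumption \ref{as:vr} holds or $\MF$ is complete. With probability at least $1-\delta$, the regret of \textsf{CAVE} is
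\[
O\Big(\frac{H^2L^2T^3\,d\big(\epsilon/(48T)\big)\,\iota\ell}{\epsilon}+Hn\epsilon\Big).
\]
\end{theorem}

\begin{proof}
Every iteration of the main loop except the last ends with a finished call. By Lemma \ref{lem:count}, there are at most $2THL$ iterations, and every list has length below $2T$.

Within one iteration, the levels of successive calls to \Repair{} start at $\epsilon$ or above and grow by a factor of at least $4$. Their reciprocals thus sum to at most $2/\epsilon$. By Lemmas \ref{lem:probe} and \ref{lem:repair}(d), the probes and repairs of one iteration cost $O(KLT^2d(\phi_\epsilon)\iota\ell/\epsilon)$. The policy run after the loop has passed a probe with $s=\epsilon$, so it costs at most $Kn\epsilon$.
\end{proof}

This proves Theorem \ref{thm:informal}. Corollary \ref{cor:ex} is derived in Appendix \ref{app:rank}.

\subsection{Proof of Lemma \ref{lem:count}}\label{sec:count}

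We use the following form of the elliptical potential argument, proved in Appendix \ref{app:rank}.

\begin{lemma}\label{lem:rank}
Let $A$ be a $t\times t$ matrix of rank at most $M$ with entries in $[-\Gamma,\Gamma]$. Suppose that $|A_{jj}|\ge a>0$ and $\sum_{i<j}A_{ij}^2\le\kappa a^2$ for every $j$. Then
\[
\Big(1+\frac1{1+\kappa}\Big)^t\le\Big(1+\frac{tM\Gamma^2}{a^2}\Big)^M.
\]
In particular, $t=O(M\ln(2M\Gamma/a))$ when $\kappa$ is a constant.
\end{lemma}

The next lemma is what replaces completeness. Let $\mathcal L_h\subseteq\mathbb R^{\MF}$ be the span of the rows $\MW(\cdot,\sigma,h+1)$ over all policies $\sigma$. If $h=H$ or $\MF$ is complete, let $\mathcal L_h=\{0\}$ instead. Under the hypotheses of Theorem \ref{thm:main}, $\dim\mathcal L_h\le M$.

\begin{lemma}[Real versus virtual errors]\label{lem:gap}
For every finished call at layer $h$ and every $f'$ in its set $\MG'$, there is $D\in\mathcal L_h$ with $\|D\|_\infty\le2\sqrt n$ and
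\[
|\ME^{\rm re}(f',g)-\ME^{\rm vi}(f',g)-D(g)|\le8\phi\qquad\text{for all }g\in\MF.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the roll-in of the call. Fix $x\in\MX_h$ and suppress it from the notation. Write $a=\pi_{f'}(x)$, $a_t=\pi_{g_t}(x)$, $w=w^{f'}(x)$ and $q=(g-f^*)(x,\cdot)$. By \eqref{eq:split},
\[
e_g(a)-\sum_tw_te_g(a_t)=\Big[q(a)-\sum_tw_tq(a_t)\Big]-\Big[1-\sum_tw_t\Big]\mu_g(a)+\sum_tw_t\big(\mu_g(a_t)-\mu_g(a)\big).
\]
Both $q$ and $1$ lie in $\MB_x$. By Lemma \ref{lem:design}(b), each square bracket is at most $\phi+\lambda(x,f'\mid S)$ in absolute value. By Lemma \ref{lem:repair}(a), this bound has expectation at most $4\phi$. Since $|\mu_g|\le1$, the required inequality holds with
\[
D(g)=\E_\pi\sum_tw_t\big(\mu_g(a_t)-\mu_g(a)\big).
\]
Also $|D(g)|\le2\E_\pi\|w\|_1\le2\sqrt k\le2\sqrt n$.

If $h=H$, then $\mu_g=0$ and $D=0$. Otherwise, let $\sigma_t^\pm$ be the policy that follows $\pi$ before layer $h$ and then plays $a_t$ with probability $\max\{\pm w_t,0\}$ and $a$ with the remaining probability. This is a valid Markov policy because $|w_t|\le1$. We have
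\[
\MW(g,\sigma_t^\pm,h+1)=\E_\pi\big[\mu_g(a)+\max\{\pm w_t,0\}\,(\mu_g(a_t)-\mu_g(a))\big].
\]
Therefore $D=\sum_t\big(\MW(\cdot,\sigma_t^+,h+1)-\MW(\cdot,\sigma_t^-,h+1)\big)$ lies in the row space of $\MW$.

Finally, if $\MF$ is complete, then $e_g(x,\cdot)$ itself lies in $\MB_x$. Lemmas \ref{lem:design}(b) and \ref{lem:repair}(a) then give the claim with $D=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Number the finished calls at $(h,u)$ in order, and let $(\pi_j,f_j,h,u)$ be the witness of call $j$. Subscripts on $\ME^{\rm re}$ and $\ME^{\rm vi}$ indicate the call. Since $f_j\in\MG$ when call $j$ starts, $f_j$ survived every call $i<j$. Say that call $j$ is \emph{new} if $|\ME(f_j,\pi_i,h)|\le\alpha$ for all $i<j$, and \emph{old} otherwise.

\emph{There are fewer than $T$ new calls.} Otherwise, form the matrix $A_{ij}=\ME(f_j,\pi_i,h)$ on $T$ of them. It has rank at most $M$ by Assumption \ref{as:br}. Its entries are bounded by $2$, and it satisfies $|A_{jj}|>u$ and $\sum_{i<j}A_{ij}^2\le T\alpha^2=u^2$. Since $u\ge1/n$, Lemma \ref{lem:rank} with $\kappa=1$ contradicts \eqref{eq:T}.

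\emph{There are fewer than $T$ old calls.} For an old call $j$, let $\pi_{i(j)}$ be the roll-in $\pi^\circ$ selected in its Step 5. By (Z6),
\[
|\ME^{\rm re}_{i(j)}(f_j,f_j)|>\alpha/2.
\]
The hypothesis $f_j$ belongs to the set $\MG'$ of call $i(j)$, and no $f_l$ with $l\ge j$ was marked in Step 4 of that call. By (Z5) and Lemma \ref{lem:repair}(a),
\[
|\ME^{\rm vi}_{i(j)}(f_j,f_l)|\le2\phi\qquad(l\ge j).
\]
No $f_l$ with $l>j$ was marked in Step 5 of call $j$. By (Z7),
\[
|\ME^{\rm re}_{i(j)}(f_j,f_l)|\le2\phi\qquad(l>j).
\]
Let $D_j\in\mathcal L_h$ be given by Lemma \ref{lem:gap} for call $i(j)$ and $f'=f_j$. Since $\phi=\alpha/(48\sqrt T)$, the three displays imply
\[
|D_j(f_j)|>\frac\alpha2-10\phi\ge\frac\alpha4,\qquad|D_j(f_l)|\le12\phi=\frac{\alpha}{4\sqrt T}\quad(l>j).
\]
Suppose there were $T$ old calls. The matrix $A_{jl}=D_j(f_l)$ on these calls has rank at most $\dim\mathcal L_h\le M$. It satisfies the hypotheses of Lemma \ref{lem:rank} with $a=\alpha/4$, $\kappa=1$ and $\Gamma=2\sqrt n$. Here $\Gamma^2/a^2\le64n^3T$, which again contradicts \eqref{eq:T}.
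\end{proof}

\section{Exponential lower bounds}

We now prove Theorem \ref{thm:lower}. Each family $\{\mathcal M_\theta\}$ has optimal value at least $1/22$, and $\MF=\{f_\theta\}$ consists of its optimal action-value functions.

For each family we exhibit a \emph{null MDP} that has zero rewards and does not depend on $\theta$. For uniform $\theta$, we couple the runs of any algorithm in $\mathcal M_\theta$ and in the null MDP so that they differ with probability at most $3n2^{-H}$. When $n\le2^H/132$, each trajectory then has expected reward at most $1/44$. The expected regret is therefore at least $n/44$ on average over $\theta$, which gives the theorem.

\subsection{The eluder dimension does not suffice}

\paragraph{Construction.}
Let $m=16H$, and let both $\theta$ and the actions range over $\{\pm1\}^m$. The states are pairs $(h,s)$ with $s\in\{\top\}\cup([m]\times\{\pm1\})$, except that layer $1$ contains only $x_1=(1,\top)$. Under action $a$, the label $s$ stays unchanged with probability $1/2$. Otherwise it becomes $(i,a_i)$ for a uniform $i\in[m]$.

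Put $y_\theta(\top)=1$ and $y_\theta(i,b)=\mathbb I[\theta_i=b]$. Let $\rho_\theta(a)$ be the fraction of coordinates on which $a$ and $\theta$ agree. The expectation of $y_\theta$ at the next state is
\[
\psi_\theta(s,a)=\tfrac12y_\theta(s)+\tfrac12\rho_\theta(a).
\]
Let $\sigma(t)=t+12\max\{t-7/8,0\}$ and $\gamma_h=2^{-h-2}$. At a layer $h<H$, the reward is $12\gamma_h\max\{\psi_\theta(s,a)-7/8,0\}$. At layer $H$, it is $1/2$ with probability $2\gamma_H\sigma(\psi_\theta(s,a))$ and $0$ otherwise. The total reward is at most $3/8+1/2$.

\paragraph{Realizability.}
We claim that $Q^*$ equals
\[
f_\theta((h,s),a)=c_h+\gamma_h\,\sigma(\psi_\theta(s,a)),\qquad c_h=\tfrac12\textstyle\sum_{h'>h}\gamma_{h'}.
\]
This is clear for $h=H$. The action $\theta$ is greedy, and $\sigma(\frac12y+\frac12)=\frac12+2y$ for $y\in\{0,1\}$. If the claim holds at layer $h+1$, then
\[
V^*(h+1,s)=c_{h+1}+\gamma_{h+1}\big(\tfrac12+2y_\theta(s)\big)=c_h+\gamma_hy_\theta(s).
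\]
Taking the expectation over the next state and adding the reward gives the claim at layer $h$. In particular, $V^*(x_1)\ge\frac52\gamma_1=5/16$.

\paragraph{Rank and dimension.}
Each layer has at most $2m+1$ states, which bounds both ranks. Consider a difference $q=f_\theta-f_{\theta'}$, and let $q^\circ=\gamma_h(\psi_\theta-\psi_{\theta'})$. The slopes of $\sigma$ lie in $[1,13]$, so $|q^\circ|\le|q|\le13|q^\circ|$ pointwise. Moreover, $q^\circ$ is linear in $\theta-\theta'$.

Given a $\phi'$-eluding sequence $(x_i,a_i)$ with functions $q_j$, apply Lemma \ref{lem:rank} to $A_{ij}=q_j^\circ(x_i,a_i)$. The rank is at most $m$, and we may take $\Gamma=1$, $a=\phi'/13$ and $\kappa=169$. This gives $\dim_E(\MF,\phi)=O(H\ln(H/\phi))$.

\paragraph{Hardness.}
The null MDP has the same transitions. A run in it is independent of $\theta$, and the coupled run in $\mathcal M_\theta$ agrees with it until a nonzero reward occurs. Before layer $H$, this requires $\rho_\theta(a)>3/4$. By Hoeffding's inequality, that has probability at most $e^{-m/8}=e^{-2H}$ for each action of the null run. At layer $H$, a nonzero reward has probability at most $5\gamma_H\le2^{1-H}$. The runs thus differ with probability at most $n(He^{-2H}+2^{1-H})\le3n2^{-H}$. This proves part (a). \qed

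\subsection{The Bellman rank does not suffice}

\paragraph{Construction.}
Let $N=4^H$. Normalized random sign vectors give unit vectors $v_0,\dots,v_N\in\mathbb R^m$, with $m=O(H)$, whose pairwise inner products lie in $[-\frac1{20},\frac1{20}]$. Put $J(s,a)=(10\langle v_s,v_a\rangle+1)/11$. Then $J(s,s)=1$, and $J(s,a)\in[\frac1{22},\frac3{22}]$ for $s\ne a$.

Both $\theta$ and the actions range over $[N]$. The states are $(h,s)$ with $s\in\{0,\dots,N,\bot\}$, except that layer $1$ contains only $x_1=(1,0)$. The label $\bot$ is absorbing, and all rewards and hypotheses vanish there.

Let $\tau(s,a)=J(s,a)$ for $a\ne s$, and let $\tau(s,s)=1/2$. Define $y_H=1$ and $y_h=1-y_{h+1}/2$, so that $y_h\in[\frac12,1]$. For $s\ne\bot$, set
\[
f_\theta((h,s),a)=\begin{cases}J(s,\theta),&h=H,\\ y_h,&h<H\text{ and }s=a=\theta,\\ \tau(s,a)J(a,\theta),&\text{otherwise.}\end{cases}
\]
In $\mathcal M_\theta$, at a layer $h<H$, an action $a\ne\theta$ gives no reward. It leads to label $a$ with probability $\tau(s,a)$ and to $\bot$ otherwise. The action $\theta$ gives reward $f_\theta((h,s),\theta)$ and leads to $\bot$. At layer $H$, the reward is $J(s,\theta)$. Each trajectory receives at most one nonzero reward.

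\paragraph{Realizability.}
Since $(3/22)^2<1/22$, the action $\theta$ is greedy for $f_\theta$. Thus $V_{f_\theta}(h,s)=J(s,\theta)$ for $s\notin\{\theta,\bot\}$, and $V_{f_\theta}(h,\theta)=y_h$. Substituting these values shows that $f_\theta$ solves the Bellman equations of $\mathcal M_\theta$. In particular, $V^*(x_1)=J(0,\theta)\ge1/22$.

\paragraph{Rank and dimension.}
Consider the residual of $f_\eta$ under its own greedy action in $\mathcal M_\theta$, where $\eta\ne\theta$. At a layer $h<H$ and a label $s\notin\{\eta,\bot\}$, it is $J(s,\eta)(1-y_{h+1})$. At $s=\eta$ it is $y_h-y_{h+1}/2=1-y_{h+1}$, which is the same formula. At layer $H$ it is $J(s,\eta)-J(s,\theta)$.

Every residual is therefore a linear function of the vector that equals $(v_s,1)$ for $s\ne\bot$ and $0$ for $s=\bot$. Hence the Bellman rank over all policies is at most $m+1$.

For $h<H$, every $f_\theta((h,s),\cdot)$ is spanned by the $m+1$ coordinates of $a\mapsto\tau(s,a)(v_a,1)$ and the indicator of $a=s$. For $h=H$ it is constant in the action. The span at each state thus has dimension at most $m+2$.

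\paragraph{Hardness.}
In the null MDP, every action moves as an action $a\ne\theta$ does, and all rewards are zero. The two runs agree unless the null run plays $\theta$ or reaches layer $H$ with a label other than $\bot$. Since $\tau\le1/2$, this has probability at most $n(H/N+2^{1-H})\le3n2^{-H}$. This proves part (b). \qed

\section{Conclusion}

Under realizability alone, low Bellman rank and small eluder dimension do not make large action spaces tractable. Taking the convex hull at each state and bounding the value rank does, and neither change can be omitted. \textsf{CAVE} enumerates $\MF$, so our guarantee is statistical and not computational. The optimal dependence on $M$ and $H$ remains open. So does the case of values that are merely concave in the action, where the eluder dimension is large although the bandit problem is tractable.

\appendix

\section{Low variance estimation with virtual actions}\label{app:design}

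\begin{proof}[Proof of Lemma \ref{lem:design}]
Write $a=\pi_f(x)$ and $a_t=\pi_{g_t}(x)$.

(a) We adapt the bucket argument of \cite{rvr}. Let $\lambda_t$ be the $t$-th term of the sum, and fix $y\in(0,1)$. If $\lambda_t>y$, then some $q\in\MB_x$ has $|q(a_t)|>\phi$ and $\sum_{i<t}q(a_i)^2<q(a_t)^2/y$. Multiply $q$ by a factor in $(0,1]$ slightly larger than $\phi/|q(a_t)|$. This gives $q_t\in\MB_x$ with
\[
|q_t(a_t)|>\phi,\qquad\sum_{i<t}q_t(a_i)^2\le\phi^2/y.
\]
Process the indices with $\lambda_t>y$ in increasing order, and distribute them among $\lceil1/y\rceil$ buckets. Place $t$ in a bucket whose current members satisfy $\sum_iq_t(a_i)^2\le\phi^2$. Such a bucket exists by averaging.

Each bucket is a $\phi$-eluding sequence for $\MC_x$. Hence at most $2d(\phi)/y$ indices have $\lambda_t>y$, and
\[
\sum_t\lambda_t\le\int_0^1\min\{k,2d(\phi)/y\}\,dy\le1+2d(\phi)\ln k.
\]

(b) Let $\lambda=\lambda(x,f\mid S)$. If $\lambda=1$, take $w=0$. Otherwise write $q_S=(q(a_t))_{t\le k}$. By the definition of $\lambda$, every $q\in\MB_x$ satisfies $q(a)\le\phi+\sqrt\lambda\|q_S\|_2$. The vectors $(q(a),q_S)$ form a compact convex set, so the minimax theorem gives
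\[
\min_{\|w\|_2\le\sqrt\lambda}\ \max_{q\in\MB_x}\big(q(a)-\langle w,q_S\rangle\big)=\max_{q\in\MB_x}\big(q(a)-\sqrt\lambda\|q_S\|_2\big)\le\phi.
\]
Symmetry of $\MB_x$ turns this into a bound on the absolute value. We take the minimizer of least norm. Both it and $\lambda$ are semialgebraic functions of the finitely many numbers $g(x,\pi_{g'}(x))$, $g,g'\in\MF$, so they are measurable in $x$.
\end{proof}

\section{High probability events}\label{app:conc}

Each instance of (Z1)--(Z7) concerns a fresh batch of trajectories or indices. We condition on the history before that batch and show that the instance fails with probability at most $2He^{-\ell}$.

For (Z1), (Z2), (Z6) and (Z7), this follows from Hoeffding's inequality and a union bound over layers or hypotheses. For (Z2) we use $kb\ge c\iota/u^2$. For (Z4), the failure probability is at most $(1-u/s)^{\ell s/u}\le e^{-\ell}$.

For (Z3), any random variable $Y\in[0,1]$ satisfies $\E e^{-Y}\le e^{-\E Y/2}$. By Markov's inequality, $kb$ independent copies satisfy $\E Y\le2\widehat\E Y+2y/(kb)$ except with probability $e^{-y}$. Take $y=\ell+(k+1)\ln|\MF|\le k\iota$, and apply a union bound over the $|\MF|^{k+1}$ pairs $(f',S')$. The additive term is at most $2\iota/b\le\phi$.

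For (Z5), the estimator is unbiased and is a sum of $kb$ independent terms, each bounded by $2/b$. The state $x_h$ has the same law under every $\pi\circ_hg_t$. The second moments therefore sum to at most
\[
\frac4b\,\E_\pi\|w^{f'}(x_h)\|_2^2\le\frac{12\phi}b.
\]
By Bernstein's inequality, a deviation larger than $\phi$ has probability at most $2e^{-b\phi/27}\le2e^{-\iota}$. A union bound over the $|\MF|^2$ pairs gives $2e^{-\ell}$.

At least one trajectory is used between consecutive instances of the same kind, so each kind is started at most $n+1$ times. The total failure probability is at most $7(n+1)\cdot2He^{-\ell}\le\delta$.

\section{The volumetric argument and dimension bounds}\label{app:rank}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Let $r\le M$ be the rank of $A$, and choose $r$ rows that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$; that is, they form a barycentric spanner \cite{ak}. Thus $A_{ij}=\langle\nu_i,\xi_j\rangle$ for vectors in $\mathbb R^r$ with $\|\nu_i\|_2^2\le r$ and $\|\xi_j\|_2^2\le M\Gamma^2$.

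Let $\rho=a^2/(M\Gamma^2)$ and $\Lambda_j=\rho I+\sum_{i<j}\nu_i\nu_i^\top$. Then $\xi_j^\top\Lambda_j\xi_j\le(1+\kappa)a^2$, so Cauchy--Schwarz gives $\nu_j^\top\Lambda_j^{-1}\nu_j\ge1/(1+\kappa)$. The matrix determinant lemma and the AM--GM inequality yield
\[
\Big(1+\frac1{1+\kappa}\Big)^t\le\frac{\det\Lambda_{t+1}}{\rho^r}\le(1+t/\rho)^r\le(1+t/\rho)^M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ex}]
Since $\MB_x$ is closed under scaling down, it suffices to bound the length of $\phi$-eluding sequences. Let $(a_j)$ be one, with functions $q_j$.

(a) The matrix $A_{ij}=q_j(a_i)$ has rank at most $d_0+1$. Lemma \ref{lem:rank} gives $d(\phi)=O(d_0\ln(2d_0/\phi))$. Apply Theorem \ref{thm:main} with $\epsilon=\sqrt{M^3Hd_0\iota/n}$.

(b) Let $p$ be the dimension of the space of polynomials of degree less than $\beta$ in $m$ variables. Choose $t=O(\ln(2/\phi))$ that violates the conclusion of Lemma \ref{lem:rank} for rank $p$, $\Gamma=2$, $a=\phi/2$ and $\kappa=9$. Partition $[0,1]^m$ into $O((\sqrt t/\phi)^{m/\beta})$ cubes, so that on each cube every $q\in\MB_x$ is within $\phi/(2\sqrt t)$ of its Taylor polynomial.

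Suppose one cube contained $t$ points of the sequence. Replacing their functions $q_j$ by Taylor polynomials would give a matrix of rank at most $p$ with entries bounded by $2$. It would satisfy $|A_{jj}|\ge\phi/2$ and $\sum_{i<j}A_{ij}^2\le(3\phi/2)^2$, contradicting the choice of $t$. Hence $d(\phi)\le\phi^{-m/\beta}\,\mathrm{polylog}(2/\phi)$. Apply Theorem \ref{thm:main} with $\epsilon=(\iota/n)^{\beta/(2\beta+m)}$.

In both parts, if the chosen $\epsilon$ exceeds $1$, the claimed bound holds because the regret is at most $n$.
\end{proof}

\end{document}
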